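# Randomized Transport-Residual Selection: Subagging Below the Restricted Eigenvalue Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subagging selects variables by splitting $n$ observations into blocks of size $N$ and combining one vote per block and variable. The main theorem of Bradic (2016) assumes a restricted eigenvalue condition on every block. With $s$ relevant variables among $p$, no design satisfies it unless $N\gtrsim s\log(p/s)$. We remove this restriction for Gaussian designs with known covariance. A vote built from a measure-transport residual recovers the support at the root-$n$ rate for every $N\ge s+2$. Both selection errors are controlled in finite samples, with no upper bound on the coefficients and no assumption on the noise distribution.

We also determine the price of small blocks. Over a range reaching down to $N=4s$, the weakest recoverable signal exceeds its full-sample value by a factor of order $L=(p/s)^{(s-1)/(N-s-1)}$, and by $(1+o(1))L$ when $N/s\to\infty$. The lower bound covers all symmetric voting rules and all one-round procedures sending $o(pN/L^2)$ bits per block. The vote enumerates supports, so these results concern statistical rather than computational efficiency.

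## 1. Introduction

A data set too large to be analyzed at once can be divided into blocks that are analyzed separately. Subsample aggregation (Bühlmann and Yu, 2002) then combines the answers. For variable selection this raises two questions: how small may the blocks be, and how much is lost by making them small?

We study both in the linear model
$$Y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},$$
where $S=\operatorname{supp}(\beta^*)$ has at most $s$ elements. The sample is split into $d$ disjoint blocks of size $N=n/d$.

Bradic (2016) aggregates the supports of randomly weighted Lasso fits. Her Theorem 3 asserts that the selected set contains $S$ with high probability and has few false positives in expectation. It assumes exchangeable null selections, a moment condition on the noise, and a restricted eigenvalue condition of order $2s$ on every block. Some condition on the signal is also needed, although none is stated there, since a coefficient tending to zero cannot be distinguished from zero.

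The eigenvalue condition limits the block size. It implies that $\ell_1$ minimization recovers every $2s$-sparse vector from the $N$ rows of a block. This forces
$$N\ge \frac{s\log(p/4s)}{\log 9}\tag{1}$$
(Foucart and Rauhut, 2013, Theorem 10.11).

Later one-round methods have related restrictions. Averaged debiased Lasso estimators attain the full-sample rate when $N\gtrsim ds^2\log p$ (Lee et al., 2017; Battey et al., 2018). The voting schemes of Fonseca and Nadler (2023) require $N\gtrsim s\log p$. These methods allow an unknown design covariance, which ours does not. Barik and Honorio (2020) permit a block size free of $p$ by using marginal statistics, but such statistics deteriorate as the other coefficients grow.

The obstacle is that a very small block cannot estimate $\beta^*$ accurately. Its minimax risk grows exponentially in $s\log(p/s)/N$ (Verzelen, 2012), and even a strong sparse signal can be invisible to it (Reeves, Xu and Zadik, 2019). Our starting point is that a vote needs no estimate of $\beta^*$. It needs only a bounded transformation of the response that reacts strongly to small perturbations. We construct one by transporting a mixture over all candidate supports to the uniform law on a ball. Mixing divides the Jacobian by at most the number of supports, and the vote pays only about the $(N-s)$th root of that number.

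The theory has three parts. Theorem 1 gives screening and false-positive guarantees for all $N\ge s+2$, without eigenvalue, irrepresentable or exchangeability conditions. Theorem 2 is a lower bound for general block procedures. Corollary 1 combines them into the exact price of splitting. To our knowledge, neither the guarantee below (1), uniform in the sizes of the coefficients, nor this price was known.

We write $\|\cdot\|$ for the Euclidean norm, $X_j$ for column $j$, $X_{-j}$ for the other columns, and $X_{I,A}$ for a submatrix. The density of $\mathcal N(0,vI_N)$ is $\phi_v$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Section 2 defines the selector, Section 3 states the results, and Section 4 discusses their limits. Sections 5–7 contain the auxiliary lemmas and the proofs.

## 2. Randomized Transport-Residual Selection

Let $I_1,\dots,I_d$ be the blocks. Assume $N\ge s+2$ and put $\nu=N-s-1$.

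**Condition 1.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite.

**Condition 2.** The vector $\varepsilon$ is independent of $X$.

Define
$$\omega_j=\{(\Sigma^{-1})_{jj}\}^{-1/2},\qquad Z_j=\omega_jX\Sigma^{-1}e_j,\qquad U_j=X_j-\omega_jZ_j .$$
Then $Z_j\sim\mathcal N(0,I_n)$ is independent of $X_{-j}$, and $U_j$ is a linear combination of the columns of $X_{-j}$. When $\Sigma=I_p$, we have $\omega_j=1$, $Z_j=X_j$ and $U_j=0$.

The vote of block $i$ on variable $j$ is computed in three steps.

*Randomization.* Draw a Haar orthogonal matrix $O_i\in\mathbb R^{N\times N}$, independently for each block and of the data. Put $y=O_iY_{I_i}$ and $w=O_iZ_{I_i,j}$. A prime denotes the first $s+1$ rows of a vector or matrix, and a double prime the last $\nu$ rows.

For each $A\subseteq\{1,\dots,p\}\setminus\{j\}$ with $|A|=s-1$, take the span of $U_{I_i,j}$ and the columns of $X_{I_i,A}$. If necessary, adjoin standard basis vectors in order until its dimension is $s$. Let $V_A$ be the image of this space under $O_i$.

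*Mixing.* For an $s$-dimensional space $V$ with basis matrix $G$, set
$$\xi(V,y)=\frac{|\det[G',y']|}{\det([G,y]^T[G,y])^{1/2}},\qquad
f_V(y''\mid y')=\frac{\Gamma(\frac{\nu+1}2)}{\pi^{(\nu+1)/2}}\,\frac{\xi(V,y)}{\operatorname{dist}(y,V)^{\nu}}.\tag{2}$$
The number $\xi(V,y)$ depends only on $\operatorname{span}(V,y)$.

If $\det[G',y']\neq0$, then $f_V$ is a probability density in $y''$. To see this, regress $y'$ on $G'$. Let $r$ be the residual norm, let $\hat y$ be the resulting prediction of $y''$, and put $\Omega=I+G''(G'^TG')^{-1}G''^T$. The least-squares updating identities give
$$\operatorname{dist}(y,V)^2=r^2+(y''-\hat y)^T\Omega^{-1}(y''-\hat y),\qquad 
\xi(V,y)=\frac{r}{\operatorname{dist}(y,V)\sqrt{\det\Omega}}.$$
Thus $f_V$ is the multivariate Cauchy density with center $\hat y$ and scatter matrix $r^2\Omega$. It is a predictive density from a minimal training sample, as in Berger and Pericchi (1996). We use the mixture
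$$f=\binom{p-1}{s-1}^{-1}\sum_A f_{V_A}.$$

*Transport.* Let $\psi$ be the triangular map of Rosenblatt (1952) and Knothe (1957) that carries $f(\cdot\mid y')$ to the uniform law on the unit ball of $\mathbb R^\nu$. Explicitly,
$$\psi_t=\Big(1-\sum_{l<t}\psi_l^2\Big)^{1/2}Q_t\big(D_t(y''_t\mid y',y''_1,\dots,y''_{t-1})\big),$$
where $D_t$ is the conditional distribution function under $f$, and $Q_t$ is the quantile function of the density proportional to $(1-x^2)^{(\nu-t)/2}$ on $(-1,1)$. The map is smooth, and
$$\|\psi\|\le1,\qquad \partial_t\psi_t>0,\qquad \prod_{t=1}^\nu\partial_t\psi_t=\frac{\pi^{\nu/2}}{\Gamma(\nu/2+1)}\,f .\tag{3}$$
If $\det[G',y']=0$ for some $A$, set $\psi=0$.

The vote is $T_{ij}=\langle w'',\psi(y'')\rangle$. Given $\alpha\in(0,1]$, the selected set is
$$\hat S=\Big\{j:\Big|\sum_{i=1}^dT_{ij}\Big|>z_0\sqrt d\Big\},\qquad z_0=\sqrt{2\log(p/\alpha)} .\tag{4}$$
No penalty parameter or estimate of the noise level is needed.

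Correlating $Z_j$ with a residual computed without column $j$ is the device of the conditional randomization test and its distilled form (Candès et al., 2018; Liu et al., 2022). What is new here is the residual and the analysis of its power.

## 3. Theoretical Properties

The power of (4) comes from the following inequality. It combines the Gaussian change-of-variables formula (cf. Ramer, 1974) with the Jacobian argument in Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986, Appendix I).

**Lemma 1.** *Let $w\sim\mathcal N(0,I_D)$. Let $\Psi:\mathbb R^D\to\mathbb R^D$ be continuously differentiable, with $\Psi_t$ depending only on $w_1,\dots,w_t$, with $\partial_t\Psi_t>0$, and with $\|\Psi\|^2\le d$. Put $g=(\prod_t\partial_t\Psi_t)^{1/D}$. Then, for every $\lambda>0$,*
$$\mathbb E\Big[e^{-\lambda\langle w,\Psi(w)\rangle}\big(1+\lambda g(w)\big)^D\Big]\le e^{d\lambda^2/2}.$$

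### 3.1. Support sets

For $\delta\in(0,1)$, put $z_1=\sqrt{2\log(s/\delta)}$ and $z=z_0+z_1$. Define
$$\Lambda=\frac N\nu\left\{4N^{3/2}\binom{p-1}{s-1}\binom{N-2}{s-1}^{1/2}\right\}^{1/\nu},\qquad 
\rho=\frac{\Lambda z}{\sqrt n},\qquad \sigma_n=\frac{\|\varepsilon\|}{\sqrt n}.$$

**Theorem 1.** *Assume Conditions 1 and 2, and let $|S|\le s$, $N\ge s+2$ and $d\ge1$. Then*
$$\mathbb E\big[\,|\hat S\setminus S|\;\big|\;\varepsilon\big]\le\alpha .$$
*If $\rho\le1/8$, the set $S_+=\{j\in S:\omega_j|\beta^*_j|\ge(1+4\rho)\rho\,\sigma_n\}$ satisfies*
$$\mathbb E\big[\,|S_+\setminus\hat S|\;\big|\;\varepsilon\big]\le3\delta .$$
*In particular, if $S_+=S$, then $\mathbb P(\hat S=S\mid\varepsilon)\ge1-\alpha-3\delta$.*

The factor $\Lambda$ does not depend on $d$. The required signal therefore decreases as $n^{-1/2}$ for every block size $N\ge s+2$, however many blocks there are. Any polynomially small $\alpha$ and $\delta$ are available with $z=O(\sqrt{\log p})$. The noise may be heavy-tailed or dependent, since it enters only through $\sigma_n$.

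**Remark 1.** The leading part of $\Lambda$ is
$$L=(p/s)^{(s-1)/(N-s-1)}.$$
Indeed, $\binom{p-1}{s-1}\le(2ep/s)^{s-1}$, $\binom{N-2}{s-1}\le(eN/s)^s$ and $4N^{3/2}\le(eN/s)^{2s}$. For $N\ge4s$ we have $\nu\ge N/2$ and $N/\nu\le1+4s/N$, so
$$\Lambda\le (N/s)^{Cs/N}L .\tag{5}$$

**Remark 2.** The votes can take finitely many values. Clip $T_{ij}$ at $\pm(\sqrt N+\sqrt{2\log d}+z)$, round it randomly and without bias to a grid of mesh $\gamma$, and use the threshold $(z_0+\gamma z)\sqrt d$.

Since $|T_{ij}|\le\|w''\|$, clipping affects a given variable with probability at most $e^{-z^2/2}$. By Hoeffding's inequality, its total rounding error exceeds $\gamma z\sqrt d$ with probability at most $2e^{-2z^2}$. Theorem 1 therefore persists with $\rho$ multiplied by $1+2\gamma$ and with $3\alpha\delta$ added to each expected error count. For $\gamma=1/(N+z)$, a vote takes $O(\log(N+z+\log d))$ bits.

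### 3.2. Efficiency and optimality

In this subsection $\Sigma=I_p$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and competing procedures may know $\sigma$. Call a selector $\tilde S$ *accurate at level $\mu$* if
$$\mathbb E|\tilde S\setminus S|\le\alpha\qquad\text{and}\qquad\mathbb E|S\setminus\tilde S|\le\delta$$
whenever $|S|\le s$ and $|\beta_j^*|\ge\mu$ for all $j\in S$.

A *block selector* computes a message $M_i$ from each block and then computes $\tilde S$ from the messages. All its steps may use a common random seed independent of the data. We consider two classes.

* In a **voting rule**, $M_i=(M_{i1},\dots,M_{ip})$, where $M_{ij}$ is unchanged when the columns other than $j$ are permuted. The decision on $j$ is any function of $M_{1j},\dots,M_{dj}$ and the seed. Votes may have unlimited precision.
* In a **$B$-bit rule**, each $M_i$ takes at most $2^B$ values. There is no other restriction.

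Selector (4) is a voting rule. For a fixed partition and fixed tuning parameters, maximum-contrast selection is both a voting rule and a $p$-bit rule.

**Condition 3.** Along a sequence of problems:

1. $p/s\to\infty$, $N\ge4s$ and $\delta\to0$;
2. $L\le s$ or $\log L=o(N/s)$;
3. $d/(L^6z^2)\to\infty$.

The second requirement holds whenever $N\gg s\sqrt{\log(p/s)}$. Under polynomial sparsity, $s\ge p^c$, it holds whenever $N/s$ exceeds a constant depending on $c$. The third says that there are many blocks.

Put $\mu_0=\sigma z/\sqrt n$. This is the familiar full-sample threshold (Butucea et al., 2018; Ndaoud and Tsybakov, 2020).

**Theorem 2.** *Assume Condition 3. If a voting rule, or a $B$-bit rule with $B=o(pN/L^2)$, is accurate at level $\mu$, then*
$$\mu\ge\big(e^{-Cs/N}-o(1)\big)L\mu_0 .$$

Let $\mu_{\rm vote}$ be the infimum of the levels at which some voting rule is accurate. Define $\mu_{\rm full}$ in the same way for unrestricted selectors using all $n$ observations.

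**Corollary 1.** *Under Condition 3, $\mu_{\rm full}=(1+o(1))\mu_0$ and $\mu_{\rm vote}\asymp L\mu_0$. If also $N/s\to\infty$, then*
$$\mu_{\rm vote}=(1+o(1))\Big(\frac ps\Big)^{\frac{s-1}{N-s-1}}\;\sigma\,\frac{\sqrt{2\log(p/\alpha)}+\sqrt{2\log(s/\delta)}}{\sqrt n}.$$
*Selector (4) attains these thresholds.*

When $s\to\infty$ and Condition 3 holds, the price of splitting is as follows.

| Block size | $\mu_{\rm vote}/\mu_{\rm full}$ |
|---|---|
| $N\gg s\log(p/s)$ | $1+o(1)$ |
| $N\sim\kappa s\log(p/s)$, any fixed $\kappa>0$ | $e^{1/\kappa}+o(1)$ |
| $s\ll N\ll s\log(p/s)$ | $(1+o(1))(p/s)^{(s-1)/(N-s-1)}$ |
| $N=\kappa s$, fixed $\kappa\ge4$ | of order $(p/s)^{1/(\kappa-1)}$ |

In the last two rows, and in the second for $\kappa<1/\log9$, inequality (1) fails. No design then satisfies the hypothesis of Bradic's theorem.

**Remark 3.** When $L$ is bounded, Theorem 2 covers every budget $B=o(Np)$. Avoiding the factor $L$ then requires a number of bits proportional to the number of entries in the block.

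**Remark 4.** Suppose that only $\mathbb P(S\not\subseteq\tilde S)\le\delta$ is required, in place of $\mathbb E|S\setminus\tilde S|\le\delta$. The proof below with $s'=1$ gives Theorem 2 with $z_1$ replaced by $\sqrt{2\log(1/\delta)}$. This changes the bound by at most a factor of two, and by $1+o(1)$ if $s=p^{o(1)}$.

## 4. Discussion

Root-$n$ support recovery does not require each block to solve the regression problem. Blocks of $s+2$ observations suffice, and the full-sample rate survives when $N$ is any fixed positive multiple of $s\log(p/s)$.

The size $s+2$ is within two observations of a natural limit for averaged bounded votes. If $N<s$, give $N$ coefficients other than $\beta_j^*$ independent $\mathcal N(0,R^2)$ values. Given the design, changing $\beta_j^*$ by a fixed amount changes the law of the block response by $o(1)$ in total variation as $R\to\infty$. Hence no bounded vote has a mean that increases by a margin uniform in the other coefficients.

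Three limitations remain. First, we use a Gaussian design with known covariance, so Theorem 1 does not cover every fixed design admitted by Bradic (2016). Second, the mixture has $\binom{p-1}{s-1}$ terms, and its evaluation takes polynomial time only for bounded $s$. Third, we prove a matching lower bound only under Condition 3. In particular, the exact price for $s+2\le N<4s$ remains open.

## 5. Preliminary Lemmas

The first lemma controls the randomization.

**Lemma 2.** *If $\operatorname{span}(V,y)$ is uniformly distributed among the $(s+1)$-dimensional subspaces of $\mathbb R^N$, then*
$$\mathbb E\,\xi(V,y)^{-1/2}\le(\pi N)^{1/2}\binom{N-2}{s-1}^{1/4}.$$

The next two lemmas concern a single block. Let $X\in\mathbb R^{N\times m}$ and $\varepsilon\in\mathbb R^N$ have independent standard normal entries. Let $b\in\mathbb R^m$ have $k\le m/2$ nonzero entries, let $\beta$ be an independent uniformly random permutation of $b$, and put $Y=X\beta+\varepsilon$. Write $q=m/k$ and $v=1+\|b\|^2$. Let $\mathcal I(b)$ be the mutual information between $X$ and $Y$, and define
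$$J(b)=\mathbb E\big\|\mathbb E[\varepsilon\mid X,Y]\big\|^2,\qquad 
H(b)=\mathbb E\big\|\operatorname{Cov}(\varepsilon\mid X,Y)-I\big\|_F^2 .$$

Reeves, Xu and Zadik (2019) show that a binary signal can be hidden in this model when $k\le m^{1/2-c}$ and $v$ is large. We need all sparsities and an error that is small relative to $N/v$. Part (b) uses unequal coefficients to obtain the denominator $N-k$.

**Lemma 3.** *Fix $\theta\in(0,1/2]$.*

*(a) If the nonzero entries of $b$ are equal and $\sqrt v=e^{-\theta}q^{k/(N+2k/\theta)}>1$, then $\mathcal I(b)\le k/(\theta v)$.*

*(b) There is an absolute constant $C_0\ge1$ with the following property. Let the nonzero entries of $b$ be $a(1+l/k)$, $1\le l\le k$, with $a>0$ chosen so that $\sqrt v=e^{-4\theta}(q/C_0)^{k/(N-k)}$. If $q\to\infty$, $4k\le N=O(k\sqrt{\log q})$ and $\sqrt v\le2k$, then $\mathcal I(b)=o(N/v)$.*

**Lemma 4.** *Let $\theta\in(0,1/2]$ and $K=N/v+2\mathcal I(b)/\theta$. For some $t\in[1,2]$,*
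$$J(b/\sqrt t)\le(1+2\theta)K,\qquad H(b/\sqrt t)\le4K/\theta .$$

The last lemma converts Fisher information into a bound on testing errors. Under $\mathbb P_t$, let $x_i,\varepsilon_i$, $i\le d$, be independent $\mathcal N(0,I_N)$ vectors. Generate $M_i$ from $(x_i,tx_i+\varepsilon_i)$ by a Markov kernel that does not depend on $t$, independently over $i$. Put
$$F_i=\mathbb E_0\big(\mathbb E_0[x_i^T\varepsilon_i\mid M_i]\big)^2 .\tag{6}$$

**Lemma 5.** *Suppose $\sum_iF_i\le F$. Suppose a test of $t=0$ against $t=\mu$ based on $M_1,\dots,M_d$ has error probabilities at most $e^{-u_0^2/2}$ and $e^{-u_1^2/2}$, where $u_0,u_1\ge\sqrt{2\log2}$. If $\epsilon_*=\sqrt N\{\mu+(u_0+u_1)/\sqrt F\}\le1/4$, then*
$$u_0+u_1\le3+\mu\sqrt{F+Cn\epsilon_*}.$$

## 6. Proofs of the Main Results

### 6.1. Proof of Theorem 1

We condition on $\varepsilon$ throughout, fix $j$, and index the objects of Section 2 by their block. The vectors $w_1,\dots,w_d$ are independent standard Gaussian vectors, independent of $X_{-j}$ and the rotations.

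*Step I: Bounding false positives.* Let $j\notin S$. The vectors $\psi_i(y_i'')$ are determined by $X_{-j}$, $\varepsilon$ and the rotations. Given these, $\sum_iT_{ij}$ is centered Gaussian with variance at most $d$. Hence $\mathbb P(j\in\hat S)\le e^{-z_0^2/2}=\alpha/p$, and summing over $j$ gives the first claim.

*Step II: Controlling the Jacobian.* Let $j\in S_+$ and $h=\omega_j\beta_j^*$. We may assume $h>0$, since replacing $Z_j$ by $-Z_j$ only reverses the signs of the votes. We have
$$Y=X_{S\setminus\{j\}}\beta^*_{S\setminus\{j\}}+\beta_j^*U_j+\varepsilon+hZ_j .\tag{7}$$

Condition also on $X_{-j}$, the rotations and $w_1',\dots,w_d'$. Then each $y_i'$ is fixed, and $y_i''=c_i+hw_i''$ for a fixed vector $c_i$. Almost surely, every $G'$ has rank $s$ and every $\det[G',y_i']$ is nonzero. Lemma 1 applies in dimension $d\nu$ to $\Psi=(\psi_i(c_i+hw_i''))_{i\le d}$. After averaging over the conditioning,
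$$\mathbb E\Big[e^{-\lambda\sum_iT_{ij}}(1+\lambda g)^{d\nu}\Big]\le e^{d\lambda^2/2},\qquad 
g=h\Big(\prod_{i,t}\partial_t\psi_{i,t}\Big)^{1/(d\nu)} .\tag{8}$$

Choose $A\supseteq S\setminus\{j\}$ with $j\notin A$ and $|A|=s-1$. Let $\xi_i$ and $r_i$ be the values of $\xi(V_A,y)$ and $\operatorname{dist}(y,V_A)$ in block $i$. Retain only the term $A$ of the mixture. By (2), (3) and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$,
$$\prod_t\partial_t\psi_{i,t}\ge\sqrt{\frac2{\pi N}}\binom{p-1}{s-1}^{-1}\xi_i\,r_i^{-\nu}.\tag{9}$$

Given the data, the spaces $\operatorname{span}(V_A,y_i)$ are independent and uniformly distributed. By Lemma 2 and Markov's inequality, except with probability $e^{-z_1^2/2}$,
$$\prod_i\xi_i\ge e^{-z_1^2}\left\{\pi N\binom{N-2}{s-1}^{1/2}\right\}^{-d}.\tag{10}$$

By (7), $r_i\le\|\varepsilon_{I_i}+hZ_{I_i,j}\|$. Except with probability $e^{-z_1^2/2}$, we have $\|Z_j\|\le\sqrt n+z_1\le2\sqrt n$. The arithmetic–geometric mean inequality then gives
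$$\Big(\prod_ir_i\Big)^{1/d}\le\sqrt N(\sigma_n+2h).\tag{11}$$

Put $\eta=z_1z/(d\nu)$. Since $\pi^{3/2}/\sqrt2<4$, inequalities (9)–(11) imply
$$g\ge\frac h{\sigma_n+2h}\cdot\frac{\sqrt N\,e^{-\eta}}{\nu\Lambda}.\tag{12}$$

*Step III: Bounding false negatives.* Because $\Lambda\ge N/\nu$, we have $\eta\le\rho^2$. The definition of $S_+$ and $\rho\le1/8$ give
$$\frac h{\sigma_n+2h}\ge\rho\,\frac{1+4\rho}{1+3\rho}\ge\rho e^{2\rho^2}\ge\rho e^{2\eta}.$$

Take $\lambda=z_1/\sqrt d$. On the event (12), $\lambda g\ge\eta e^\eta\ge e^\eta-1$, so $(1+\lambda g)^{d\nu}\ge e^{z_1z}$. By (8), the probability that (12) holds and $\sum_iT_{ij}\le z_0\sqrt d$ is at most
$$\exp(z_0z_1+z_1^2/2-z_1z)=e^{-z_1^2/2}.$$
Thus $\mathbb P(j\notin\hat S)\le3e^{-z_1^2/2}=3\delta/s$. Summing over $j\in S_+$ completes the proof. ∎

### 6.2. Proof of Theorem 2

We take $\sigma=1$ and may assume $\mu\le L\mu_0$. Fix $\theta\in(0,1/2]$, and set
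$$s'=\lceil s/\log p\rceil,\qquad k=s-s',\qquad m=\lfloor p/2\rfloor .$$
The first $m$ variables will carry a signal that a block cannot distinguish from noise. The others will carry up to $s'$ coefficients of size $\mu$.

*Step I: The hidden signal.* We claim that eventually there is $b\in\mathbb R^m$ with at most $k$ nonzero entries, each at least $\mu$, such that
$$J(b)\le\bar J:=e^{C(\theta+s/N)}\frac N{L^2},\qquad H(b)\le\frac{4\bar J}\theta .\tag{13}$$

If $L\le e^{3\theta}$, take $b=0$, for which $J=H=N$. Otherwise $s\ge2$. Eventually $k\ge s/2$, and $q=m/k$ lies in $[p/(3s),p/s]$. Since $0\le s-1-k\le s/\log p$,
$$\nu\log L-Cs\le k\log q\le\nu\log L .\tag{14}$$
Passing to subsequences, it suffices to treat two cases.

If $\log L=o(N/s)$, then $N/s\to\infty$ because $\log L>3\theta$. Use Lemma 3(a). By (14), $\log\sqrt v=\log L-\theta-o(1)$, which eventually exceeds $\theta$. The mutual information is $o(N/v)$.

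In the remaining case, $L\le s$ and $(s/N)\log L$ is bounded away from zero. The latter implies $N=O(k\sqrt{\log q})$. Use Lemma 3(b). Here $N-k=\nu+s'+1$ and $(s'+1)\log L\le Cs$. Hence (14) gives
$$\log L-4\theta-Cs/N\le\log\sqrt v\le\log L .$$
In particular $\sqrt v\le s\le2k$, so the lemma applies. The mutual information is again $o(N/v)$.

In both cases, rescaling as in Lemma 4 gives (13). The nonzero entries are at least $\sqrt{(v-1)/(8k)}\ge c_\theta L/\sqrt s$, for some $c_\theta>0$ depending only on $\theta$. This eventually exceeds $\mu$, because $\mu\le Lz/\sqrt{dN}=o(L/\sqrt N)$.

*Step II: Reduction to one coordinate.* Let $\beta$ be a uniform permutation of $b$, padded with zeros. Let $W$ be a uniform subset of $\{m+1,\dots,p\}$ of size $s'-1$. Let $j$ be uniform on $\mathcal R=\{m+1,\dots,p\}\setminus W$, where eventually $|\mathcal R|\ge p/4$. Consider
$$\beta^*=\beta+\mu\mathbf 1_W+te_j .$$

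Accuracy applies at both $t=0$ and $t=\mu$. On average, therefore, the test $\{j\in\tilde S\}$ errs with probability at most $4\alpha/p$ at $t=0$. At $t=\mu$ its average error is at most $\delta/s'$, since $j$ is uniform on $W\cup\{j\}$ given that set.

Once $\beta,W,j$ and the seed are fixed, we are in the setting of Lemma 5 with $x_i=X_{I_i,j}$. The messages are $M_{ij}$ for a voting rule and $M_i$ for a $B$-bit rule. We show next that the average of (6) satisfies
$$\mathbb EF_i\le(1+o(1))\bar J,\tag{15}$$
uniformly in $i$.

*Step III: Information in a message.* Fix $W$ and the seed, set $t=0$, and suppress the block index. Let $\mathcal D=(X_1,\dots,X_m,X_W,Y)$ and $\bar\varepsilon=\mathbb E[\varepsilon\mid\mathcal D]$, with $\beta$ random. The columns indexed by $\mathcal R$ are independent of $(\mathcal D,\beta)$. Also $\mathbb E\|\bar\varepsilon\|^2=J(b)$, since the contribution of $X_W$ to $Y$ can be subtracted.

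For a voting rule, symmetry implies that the law of $(X_j,\varepsilon,M_{ij})$ is the same for every permutation $\beta$. We may thus compute $F_i$ with $\beta$ random. Conditioning on the whole block gives
$$F_i\le\mathbb E(X_j^T\bar\varepsilon)^2=J(b).$$

For a $B$-bit rule, we use a bound on the Fisher information of quantized Gaussian data, in the spirit of Barnes, Han and Özgür (2020). Put $\bar x_j=\mathbb E[X_j\mid M,\mathcal D]$ and $\Gamma_j=\mathbb E[\bar x_j\bar x_j^T\mid\mathcal D]$, so that $0\preceq\Gamma_j\preceq I$. A law with mean $x$ has relative entropy at least $\|x\|^2/2$ from the standard Gaussian. Therefore
$$\sum_{j\in\mathcal R}\mathbb E\operatorname{tr}\Gamma_j\le2I(X_{\mathcal R};M\mid\mathcal D)\le2B\log2 .$$

The vector $\varepsilon$ is a function of $(\mathcal D,\beta)$, and $(X_{\mathcal R},M)$ is independent of $\beta$ given $\mathcal D$. Hence $\mathbb E[X_j^T\varepsilon\mid M,\mathcal D,\beta]=\bar x_j^T\varepsilon$. By Jensen's inequality, the average of $F_i$ over $\beta$ is at most
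$$\begin{aligned}\mathbb E(\bar x_j^T\varepsilon)^2
&=\mathbb E\,\bar\varepsilon^T\Gamma_j\bar\varepsilon+\mathbb E\operatorname{tr}\{\operatorname{Cov}(\varepsilon\mid\mathcal D)\Gamma_j\}\\
&\le J(b)+\mathbb E\operatorname{tr}\Gamma_j+\{H(b)\,\mathbb E\operatorname{tr}\Gamma_j\}^{1/2}.\end{aligned}$$
The last step uses Cauchy–Schwarz and $\|\Gamma_j\|_F^2\le\operatorname{tr}\Gamma_j$. The average of $\mathbb E\operatorname{tr}\Gamma_j$ over $j$ is at most $6B/p=o(\bar J)$. Together with (13), this proves (15).

*Step IV: Conclusion.* By Markov's inequality, $\sum_iF_i$ is at most $1+\theta$ times its mean with probability at least $2\theta/3$. Each testing error exceeds $4/\theta$ times its bound from Step II with probability at most $\theta/4$. Hence some choice of $\beta,W,j$ and the seed satisfies
$$\sum_iF_i\le F:=(1+2\theta)d\bar J$$
and has errors at most $16\alpha/(\theta p)$ and $4\delta/(\theta s')$.

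Write these two bounds as $e^{-u_0^2/2}$ and $e^{-u_1^2/2}$. Both tend to zero. Since $s/s'\le\log p$ and $z_0^2\ge2\log p$, we have $u_0+u_1=(1-o(1))z$.

Finally, $F\asymp n/L^2$, so $\epsilon_*\le CLz/\sqrt d\to0$ and $n\epsilon_*/F\le CL^3z/\sqrt d\to0$. Lemma 5 gives
$$\mu\ge(1-o(1))\frac z{\sqrt F}\ge(1-o(1))e^{-C(\theta+s/N)}L\mu_0 .$$
Letting $\theta\downarrow0$ proves the theorem. ∎

### 6.3. Proof of Corollary 1

Apply Theorem 1 with $\delta/4$ in place of $\delta$, which changes $z$ by $o(z)$. The event
$$\sigma_n>\sigma\Big\{1+\sqrt{2\log(4s/\delta)/n}\Big\}$$
has probability at most $\delta/(4s)$. It therefore contributes at most $\delta/4$ to the expected number of missed variables. By (5) and Condition 3, $\rho\to0$. Thus
$$\mu_{\rm vote}\le(1+o(1))(N/s)^{Cs/N}L\mu_0,$$
and Theorem 2 supplies the lower bound.

For the full sample, apply the same argument with one block of size $n$. Its factor $\Lambda$ is at most $L^{1/d}(n/s)^{Cs/n}\to1$, so $\mu_{\rm full}\le(1+o(1))\mu_0$. Conversely, any selector is a block selector whose messages are the entire blocks, and $F_i\le N$ always holds. Steps II and IV with $b=0$ and $\bar J=N$ give $\mu_{\rm full}\ge(1-o(1))\mu_0$. ∎

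## 7. Proofs of Lemmas

### 7.1. Proof of Lemma 1

The map $w\mapsto w+\lambda\Psi(w)$ is triangular, and its $t$th component is strictly increasing in $w_t$. It is therefore injective. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[e^{-\lambda\langle w,\Psi\rangle-\lambda^2\|\Psi\|^2/2}\prod_t(1+\lambda\partial_t\Psi_t)\Big]\le1 .$$
By convexity of $x\mapsto\log(1+\lambda e^x)$, the product is at least $(1+\lambda g)^D$. Now use $\|\Psi\|^2\le d$. ∎

### 7.2. Proof of Lemma 2

Represent the subspace as the column span of a standard Gaussian matrix. Then $\xi^2$ is Wilks' determinant ratio. It is distributed as $\prod_{l=1}^{s+1}B_l$, with independent $B_l\sim\operatorname{Beta}(l/2,\nu/2)$ (Anderson, 2003, Section 8.4).

For $l\ge3$, Jensen's inequality gives
$$\mathbb EB_l^{-1/4}\le(\mathbb EB_l^{-1})^{1/4}=\Big(\frac{\nu+l-2}{l-2}\Big)^{1/4}.$$
The product of these bounds is $\binom{N-2}{s-1}^{1/4}$.

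For $l=1,2$, the inequality $\Gamma(x+\frac14)\le x^{1/4}\Gamma(x)$ gives
$$\mathbb EB_l^{-1/4}\le\frac{\Gamma(l/2-1/4)}{\Gamma(l/2)}\,(N/2)^{1/4}.$$
Since $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$, these two bounds have product $\sqrt{\pi N}$. ∎

### 7.3. Proof of Lemma 3

Let $\tilde\beta$ be an independent copy of $\beta$, and write $\tilde{\mathbb E}$ for expectation over it. Let $A$ and $\tilde A$ be the two supports. Since $Y\sim\mathcal N(0,vI)$,
$$\mathcal I(b)=\mathbb E\log\frac{\tilde{\mathbb E}\,\phi_1(Y-X\tilde\beta)}{\phi_v(Y)} .\tag{16}$$
A fixed set $T$ is contained in $\tilde A$ with probability at most $q^{-|T|}$.

*Part (a).* We use the fractional-moment method of channel resolvability (Hayashi, 2006). Let $a$ be the common nonzero entry and $v_t=1+(k-t)a^2$. Jensen's inequality over the columns outside $A$ gives
$$\mathcal I(b)\le\mathbb E\log\sum_{T\subseteq A}q^{-|T|}\ell_T,\qquad 
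\ell_T=\frac{\phi_{v_{|T|}}\big(Y-a\sum_{l\in T}X_l\big)}{\phi_v(Y)} .$$

Let $|T|=t$. The standardized arguments of the two densities are standard Gaussian vectors with coordinatewise correlation $\sqrt{v_t/v}$. Thus
$$\mathbb E\ell_T^\theta=(v/v_t)^{\theta N/2}\{1-\theta^2(1-v_t/v)\}^{-N/2}.$$
We have $1-v_t/v\le t/k$, and $v_t\ge v^{1-t/k}$ by concavity of the logarithm. Consequently $\mathbb E(q^{-t}\ell_T)^\theta\le x^t$, where
$$x=q^{-\theta}v^{\theta N/(2k)}e^{\theta^2N/k}=e^{-2\theta}/v .$$
Jensen's inequality and subadditivity of the $\theta$th power give
$$\mathcal I(b)\le\theta^{-1}\log(1+x)^k\le k/(\theta v).$$

*Part (b).* The assumptions imply that, eventually, $v\le q^{2/3}$ and $v\le N^2$. They also imply $v/\log^2q\to\infty$. Put
$$R^2=v-1,\qquad r=\langle\beta,\tilde\beta\rangle/R^2\in[0,1],\qquad u=(1-r^2)R^2,\qquad\eta=(\log q)^{-2}.$$
Note that $ka^2\le R^2\le4ka^2$.

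Apply Jensen's inequality in (16) conditionally on $(\beta,X\beta,\varepsilon)$. This gives
$$\mathcal I(b)\le\mathbb E\log\tilde{\mathbb E}\,\ell(r),\qquad \ell(r)=\frac{\phi_{1+u}(Y-rX\beta)}{\phi_v(Y)} .$$
Split $\tilde{\mathbb E}\,\ell(r)=\ell_-+\ell_+$ according to whether $r\le1-\eta$ or $r>1-\eta$.

*Small overlaps.* For fixed $r$, a Gaussian integration gives $\mathbb E\ell(r)=(1-rR^2/v)^{-N}$, the second-moment identity of Reeves, Xu and Zadik (2019). For $r\le1-\eta$, convexity gives $(1-r)^{-1}\le\eta^{-2r}$. Since $r\le4|A\cap\tilde A|/k$,
$$\mathbb E\ell_-\le\big(1+\eta^{-8N/k}/q\big)^k=:\bar\ell .$$
Here $\eta^{-8N/k}=q^{o(1)}$, so $0\le\log\bar\ell=o(k/v)$.

*Large overlaps.* Let $\mathcal E$ be the event
$$\|Y\|^2\le(1+\theta)Nv,\qquad\operatorname{dist}\big(\varepsilon,\operatorname{span}(X\beta)\big)^2\ge(1-\theta)N .$$
Chi-square tail bounds give $\mathbb P(\mathcal E^c)\le2e^{-c\theta^2N}$ eventually. On $\mathcal E$,
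$$\ell(r)\le v^{N/2}e^{\theta N}\Big(\frac{e^{u/(1+u)}}{1+u}\Big)^{N/2}\le v^{N/2}e^{\theta N}\Big(\frac e{1+u}\Big)^k,\tag{17}$$
because the first bracket is at most one and $N/2\ge k$.

If $r>1-\eta$, then $x/2\le1+u<x$ for some $x\in\{2,4,8,\dots\}$ with $x\le6\eta v$. Also $\|\beta-\tilde\beta\|^2=2(1-r)R^2\le2x$.

The probability that $t$ specified positions of $\tilde\beta$ carry $t$ specified nonzero values is at most $(2/m)^t$. Apply Markov's inequality to $\exp\{-k\|\beta-\tilde\beta\|^2/(2x)\}$ and retain only the coordinates in $A$. We obtain
$$\tilde{\mathbb P}\big(\|\beta-\tilde\beta\|^2\le2x\big)\le e^k\Big\{e^{-ka^2/(2x)}+\frac2m\sum_{l\in\mathbb Z}e^{-a^2l^2/(2kx)}\Big\}^k\le\Big(\frac{C\sqrt x}{q\sqrt v}\Big)^k .$$
For the last step, the first term in braces is at most $e^{-c\log^2q}\le q^{-2}$. The sum is at most $1+\sqrt{2\pi kx}/a\le Ck\sqrt{x/v}$, where we used $\sqrt v\le2k$.

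Summing (17) over the dyadic values of $x$ shows that, on $\mathcal E$,
$$\ell_+\le v^{(N-k)/2}e^{\theta N}(C_0/q)^k\le e^{-\theta N}$$
for a sufficiently large absolute constant $C_0$.

On $\mathcal E$, use $\log y\le\log\bar\ell+y/\bar\ell-1$. On its complement, use $\log\ell(r)\le\frac N2\log v+\|Y\|^2/(2v)$. Cauchy–Schwarz then gives
$$\mathcal I(b)\le\log\bar\ell+e^{-\theta N}+CN\log(ev)\,\mathbb P(\mathcal E^c)^{1/2}=o(N/v).\qquad∎$$

### 7.4. Proof of Lemma 4

Let $Y_t=X\beta+\sqrt t\,\varepsilon$. Its conditional density $p_t$ given $X$ is a finite Gaussian mixture. Put $\mathcal J(t)=\mathbb E\|\nabla\log p_t(Y_t)\|^2$, and let $\mathsf h$ denote differential entropy. We use de Bruijn's identity and its second-order counterpart (see Villani, 2000):
$$\frac d{dt}\mathsf h(Y_t\mid X)=\tfrac12\mathcal J(t),\qquad \mathcal J'(t)=-\mathbb E\|\nabla^2\log p_t(Y_t)\|_F^2 .$$

Since $\mathcal J$ decreases and conditioning reduces entropy,
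$$\tfrac\theta2\mathcal J(1+\theta)\le\mathsf h(Y_{1+\theta})-\mathsf h(Y_1\mid X)=\tfrac N2\log(1+\theta/v)+\mathcal I(b).$$
Thus $\mathcal J(1+\theta)\le K$. As $\mathcal J\ge0$, some $t\in[1+\theta,1+2\theta]$ satisfies $-\mathcal J'(t)\le K/\theta$.

Differentiating the mixture gives
$$\mathbb E[\varepsilon\mid X,Y_t]=-\sqrt t\,\nabla\log p_t(Y_t),\qquad\operatorname{Cov}(\varepsilon\mid X,Y_t)-I=t\,\nabla^2\log p_t(Y_t).$$
Since $Y_t/\sqrt t=X\beta/\sqrt t+\varepsilon$, we have $J(b/\sqrt t)=t\mathcal J(t)$ and $H(b/\sqrt t)=-t^2\mathcal J'(t)$. Both claims follow. ∎

### 7.5. Proof of Lemma 5

For one observation $(x,y)$, the score is $\Delta_t=x^T(y-tx)$. The score of its message is $g_{it}=\mathbb E_t[\Delta_t\mid M_i]$. Let $0\le t\le\mu$, and write $g=g_{it}$ and $\ell=d\mathbb P_0/d\mathbb P_t$.

Under $\mathbb P_t$, the $L^4$ norms of $g$, $\Delta_t$ and $\Delta_0=\Delta_t+t\|x\|^2$ are at most $C\sqrt N$. Moreover,
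$$\mathbb E_t(\ell-1)^2=(1-2t^2)^{-N/2}-1\le Ct^2N .$$
Since $g$ is a function of $M_i$, Hölder's inequality gives
$$F_i\ge\mathbb E_0[2g\Delta_0-g^2]\ge\mathbb E_t[2g\Delta_t-g^2]-CtN^{3/2}=\mathbb E_tg^2-CtN^{3/2}.$$

Next, $\mathbb E_te^{\lambda\Delta_t}=(1-\lambda^2)^{-N/2}$. For $|\lambda|\le1/(4\sqrt N)$, conditional Jensen and Cauchy–Schwarz therefore give $\mathbb E_t[|g|^3e^{|\lambda g|}]\le CN^{3/2}$. By Taylor's formula and independence,
$$\log\mathbb E_t\exp\Big(\lambda\sum_ig_{it}\Big)\le\frac{\lambda^2\bar F}2,\qquad\bar F=F+Cn\epsilon_*,\tag{18}$$
for $|\lambda|\le(u_0+u_1)/\sqrt F$.

Let $\varphi(t)$ be the rejection probability. Then $\varphi(0)\le1/2\le\varphi(\mu)$, and $0<\varphi<1$ because the laws $\mathbb P_t$ are equivalent. The ratio $\varphi'/\varphi$ is the conditional mean of $\sum_ig_{it}$ given rejection. Jensen's inequality and (18) give
$$\lambda\varphi'/\varphi\le\log(1/\varphi)+\lambda^2\bar F/2 .$$

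Put $u(t)=\sqrt{2\log(1/\varphi(t))}$. Taking $\lambda=\pm u/\sqrt{\bar F}$ shows that $|u'|\le\sqrt{\bar F}$ wherever $u\le u_0+u_1$. Choose $t_*\in[0,\mu]$ with $\varphi(t_*)=1/2$. Since $u(0)\ge u_0$,
$$t_*\sqrt{\bar F}\ge u_0-\sqrt{2\log2}.$$
The same argument for $1-\varphi$ gives $(\mu-t_*)\sqrt{\bar F}\ge u_1-\sqrt{2\log2}$. Adding the two inequalities proves the lemma. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Barik, A. and Honorio, J. (2020). Exact support recovery in federated regression with one-shot communication. arXiv:2006.12583.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46.

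Berger, J. O. and Pericchi, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. *J. Amer. Statist. Assoc.* 91.

Bradic, J. (2016). Randomized maximum-contrast selection: subagging for large-scale regression. *Electron. J. Stat.* 10. arXiv:1306.3494.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Fonseca, R. and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52.

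Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* 4.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.

Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. With an appendix by M. Gromov. Springer.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* 66.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.

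Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Villani, C. (2000). A short proof of the "concavity of entropy power". *IEEE Trans. Inform. Theory* 46.
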